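\documentclass[a4paper,11pt]{article}
\usepackage[scale={0.8,0.9},centering,includeheadfoot]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\def\mm#1{\ensuremath{\boldsymbol{#1}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An area law for the matrix logarithm and the variance of probing for log-determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coloured Hutchinson estimator is a standard tool for approximating the log-determinant of a large sparse precision matrix $\mm{Q}$. Its usual analysis rests on exponential decay bounds for $\log\mm{Q}$, which become vacuous as the mesh is refined. We replace these with a sharp area law: if an off-diagonal block of $\mm{Q}$ has rank $r$, then the same block of $\log\mm{Q}$ has squared Frobenius norm at most $\frac{r}{4}\log^2\kappa$, where $\kappa$ is the condition number. For every field of bounded range on a $d$-dimensional lattice with $n$ sites, a randomised colouring with $N$ colours then has variance $\mathcal{O}(nN^{-1-1/d}\log^2\kappa)$, without preconditioning. Under a Weyl-type moment condition on the spectrum, $\log\kappa$ can be replaced by $\log 2N$, and the estimated log-determinant ratio for a relative perturbation of size $n^{-1/2}$ has variance $\mathcal{O}(N^{-1-1/d}\log 2N)$, uniformly in $n$. The first rate is minimax among non-adaptive linear estimators when $N\le n/16$ and $\kappa$ exceeds a fixed power of $N$. For fields with about $\log n$ variables per vertex and $\kappa$ above a fixed power of $n$, we show that vertex separators determine the minimax variance of such estimators on every graph, up to logarithmic factors in the variance and in $N$.
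\end{abstract}

\paragraph{Keywords:} Gaussian Markov random field; Log-determinant; Hutchinson estimator; Probing; Operator monotone function; Graph separator; Minimax variance.

\section{Introduction}

Likelihood-based inference for a Gaussian Markov random field (GMRF) requires the log-determinant of its precision matrix $\mm{Q}$. When $\mm{Q}$ is too large to factorise, the usual remedy is to write $\log\det\mm{Q}=\tr\log\mm{Q}$ and to average quadratic forms $\mm{v}^T\log(\mm{Q})\mm{v}$ over random sign vectors \citep{Hutchinson1990,Bai1996}. The error comes entirely from the off-diagonal entries of $\log\mm{Q}$. It can be reduced by colouring the graph of $\mm{Q}$ and using one vector for each colour, so that nearby sites never appear together. This is known as probing \citep{Tang2012,Stathopoulos2013,Aune2014}.

\citet{Simpson2013} explained the variance reduction using the exponential decay bounds of \citet{Benzi2007}, and they also identified the weakness of this explanation. The guaranteed decay length is of order $\sqrt{\kappa}$, which grows without bound under mesh refinement. They therefore asked for preconditioners with mesh-independent decay, so that the variance could be controlled in any dimension. The later theory of probing has the same dependence on decay. \citet{Frommer2021} and \citet{Frommer2025} derive error and variance bounds from exponential decay, and the comparison of colourings by \citet{Papace2026} also starts from a decay hypothesis. Low-rank deflation and low-rank preconditioning \citep{Meyer2021,Cortinovis2026} avoid such hypotheses, but they are aimed at matrices in which a few eigenvalues dominate.

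In this paper, we show that the decay that probing needs is already present in the unpreconditioned matrix. It cannot be seen entry by entry, as a single entry of $\log\mm{Q}$ can be large at a long distance. What is true for every GMRF is that the \emph{total} weight of $\log\mm{Q}$ across a cut is controlled by the number of edges in the cut, with a constant that depends only logarithmically on the spectrum. Following the usage in physics \citep{Wolf2008}, we call this an area law. It needs no ellipticity, stationarity, smoothness or sign condition, and it is attained for every graph, cut and spectrum.

The area law also settles how much probing can achieve. On a $d$-dimensional lattice, a randomised colouring improves the Monte Carlo variance from order $N^{-1}$ to order $N^{-1-1/d}$, and for ill-conditioned fields no non-adaptive linear estimator does better in the worst case. The familiar periodic colouring has worst-case variance of order $N^{-1/d}$, which for $d\ge2$ is worse than not colouring at all. On a general graph, we show for multivariate fields that small separators are, up to logarithmic factors, the only source of worst-case variance reduction. Throughout, we count products with $\log\mm{Q}$ and treat them as exact. The cost of one product still depends on the conditioning or on the available solver.

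The paper is organised as follows. Section \ref{sec:setting} fixes the notation and Section \ref{sec:example} introduces a running example. The area law is stated in Section \ref{sec:area} and is turned into variance bounds in Section \ref{sec:probing}, where we also show that optimal preconditioners with local factors automatically have mesh-independent decay. Section \ref{sec:ratio} treats the determinant ratios that appear in Markov chain Monte Carlo (MCMC). Section \ref{sec:optimal} contains the lower bounds, together with a non-linear estimator that has a faster rate. Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Gaussian Markov random fields and their log-determinants} \label{sec:setting}

Let $\mm{Q}$ be an $n\times n$ symmetric positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and condition number $\kappa=\lambda_1/\lambda_n$, and put $\mm{B}=\log\mm{Q}$. We say that a matrix is \emph{on} a graph $G$ if its $(i,j)$ entry vanishes whenever $i\ne j$ are not adjacent. A matrix indexed by the lattice $\{1,\dots,L\}^d$, with $n=L^d$, has \emph{range} $b$ if its $(i,j)$ entry vanishes whenever $\norm{i-j}_\infty>b$. For a set $A$ of indices, $\mm{X}_{A,A^c}$ is the block of $\mm{X}$ with rows in $A$ and columns outside $A$. The Euclidean and operator norms are written $\norm{\cdot}$, and the Frobenius norm is written $\norm{\cdot}_F$.

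Given a colouring of the vertices with $N$ colours, let $\mm{v}^c$ have independent Rademacher entries on colour $c$ and zeros elsewhere. The coloured Hutchinson estimator of $\tr\mm{B}$ is $\widehat{T}(\mm{B})=\sum_{c=1}^N(\mm{v}^c)^T\mm{B}\mm{v}^c$. We allow the colouring to be random, independently of the signs. The estimator is unbiased and
\begin{equation} \label{eq:variance}
\Var\widehat{T}(\mm{B})=2\sum_{i\ne j}\Pr(i\text{ and }j\text{ have the same colour})\,B_{ij}^2 .
\end{equation}
The average of $N$ uncoloured probes has variance $2N^{-1}\sum_{i\ne j}B_{ij}^2$, which is at most $n\log^2\kappa/(2N)$.

The spectrum will enter our bounds only through its most extreme pairs of eigenvalues, by way of
\[
\Lambda(r)=\sum_{1\le k\le\min(r,n/2)}\log^2\frac{\lambda_k}{\lambda_{n+1-k}}\;\le\; r\log^2\kappa .
\]
In spatial models, $\kappa$ is large because of a small proportion of the eigenvalues. We express this by asking that, for some scale $\lambda_*>0$ and constants $0<\alpha\le1\le K$,
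\begin{equation} \label{eq:weyl}
\frac1n\sum_{k=1}^n\max\left\{\frac{\lambda_k}{\lambda_*},\frac{\lambda_*}{\lambda_k}\right\}^{\alpha}\le K .
\end{equation}
A Weyl-type bound $c(k/n)^\gamma\le\lambda_{n+1-k}/\lambda_*\le C$ gives \eqref{eq:weyl} for any $\alpha\le1$ with $\alpha\gamma<1$, with $K$ independent of $n$.

\begin{proposition} \label{prop:weyl}
If \eqref{eq:weyl} holds, then $\Lambda(r)\le8\alpha^{-2}r\log^2(eKn/r)$ for $0<r\le n$.
\end{proposition}

\begin{proof}
Both $\lambda_k/\lambda_*$ and $\lambda_*/\lambda_{n+1-k}$ are at most $(Kn/k)^{1/\alpha}$. Hence, with $u=\log(Kn/r)$,
\[
\Lambda(r)\le\frac{4}{\alpha^2}\int_0^r\log^2(Kn/x)\,dx=\frac{4r}{\alpha^2}(u^2+2u+2)\le\frac{8r}{\alpha^2}(1+u)^2 . \qedhere
\]
\end{proof}

\section{Motivating example: A second order random walk on a fine lattice} \label{sec:example}

Let $\mm{\Delta}$ be the five-point Dirichlet Laplacian on an $L\times L$ lattice and let $\mm{Q}=\mm{\Delta}^2$. Up to scaling, this is the test matrix of \citet{Simpson2013}. It has range $2$, and $\kappa$ is of order $L^4$. The decay length $\sqrt{\kappa}$ is therefore of order $L^2$, which is far larger than the diameter of the lattice. On a fine mesh, the exponential bounds cannot distinguish a good colouring from a bad one.

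On the other hand, the $k$th smallest eigenvalue of $\mm{\Delta}$ is at least $k/n$ and the largest is at most $8$. So \eqref{eq:weyl} holds with $\lambda_*=1$, $\alpha=1/4$ and $K=5$, for every $L$. With a different $K$, it holds for every matrix satisfying $c\mm{\Delta}^2\preceq\mm{Q}\preceq C\mm{I}$. This allows for rough coefficients, and for the addition of any bounded diagonal matrix of Fisher informations. No explicit formula for $\log\mm{Q}$ is available in these cases, and we will not need one.

\section{An area law for the matrix logarithm} \label{sec:area}

Only the vertices next to a cut can contribute to the rank of $\mm{Q}_{A,A^c}$. The block $\mm{B}_{A,A^c}$ generally has full rank. The following theorem says that, in every unitarily invariant norm, it is nevertheless no larger than a block of the original rank could be. It holds for every function $f$ that is operator monotone on $(0,\infty)$, including $\log x$, and $x^\gamma$ and $-x^{-\gamma}$ for $0<\gamma\le1$.

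\begin{theorem} \label{thm:area}
Let $f$ be operator monotone on $(0,\infty)$, let $\rank\mm{Q}_{A,A^c}\le r$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $f(\mm{Q})_{A,A^c}$. Then, for every $m\ge1$,
\begin{equation} \label{eq:major}
\sum_{k\le m}\sigma_k\le\frac12\sum_{k\le\min(m,r,n/2)}\big(f(\lambda_k)-f(\lambda_{n+1-k})\big).
\end{equation}
In particular,
\begin{equation} \label{eq:area}
\norm{(\log\mm{Q})_{A,A^c}}_F^2\le\tfrac14\Lambda(r)\le\tfrac14r\log^2\kappa .
\end{equation}
For any graph $G$ and set $A$, let $r$ be the size of a largest matching between $A$ and $A^c$. Then these bounds apply to every $\mm{Q}$ on $G$, and for every prescribed spectrum some $\mm{Q}$ on $G$ gives equality in \eqref{eq:major} and in the first inequality of \eqref{eq:area}.
\end{theorem}

The proof, in Appendix \ref{app:area}, is short. Its ingredients are classical: L\"owner's integral representation, Ky Fan's inequalities, and the fact that inversion preserves off-diagonal rank \citep{Gustafson1984}. It is well known that approximating $f$ by a rational function shows $f(\mm{Q})_{A,A^c}$ to have low numerical rank \citep[see][]{Massei2017}. That argument multiplies the rank by the number of poles, which grows with $\kappa$ and with the accuracy. The point of \eqref{eq:major} is that nothing need be lost, because all of the resolvents order the eigenvalues in the same way. We have not found this inequality in the literature.

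Probing involves many cuts at once. A \emph{dissection} of $G$ is a partition of its vertices into parts, together with a set $S$ of vertices that meets every edge joining two different parts. We write $i\not\sim j$ when $i$ and $j$ lie in different parts.

\begin{corollary} \label{cor:parts}
If $\mm{Q}$ is on $G$, then $\sum_{i\not\sim j}B_{ij}^2\le\Lambda(|S|)$ for every dissection of $G$.
\end{corollary}

\begin{proof}
Put each part into $A$ independently with probability $1/2$. For any matrix $\mm{X}$,
\begin{equation} \label{eq:randomcut}
\sum_{i\not\sim j}X_{ij}^2=4\,\E\norm{\mm{X}_{A,A^c}}_F^2 .
\end{equation}
The non-zero entries of $\mm{Q}_{A,A^c}$ lie in the rows $S\cap A$ and the columns $S\setminus A$, so its rank is at most $|S|$. Now apply \eqref{eq:area}.
\end{proof}

\subsection{Running example: Decay that survives mesh refinement}

Let $\mm{Q}$ have range $b$, and cut the lattice into tiles of side $p$, with smaller tiles at the far boundary. In each direction there are at most $L/p$ interfaces. Taking the $b$ layers before each interface gives a dissection with $|S|\le dbn/p$. Sites with $\norm{i-j}_\infty\ge p$ lie in different tiles, so Corollary \ref{cor:parts} and Proposition \ref{prop:weyl} give
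\begin{equation} \label{eq:decay}
\frac1n\sum_{\norm{i-j}_\infty\ge p}B_{ij}^2\le\frac{db\log^2\kappa}{p},
\qquad\text{and, under \eqref{eq:weyl},}\qquad
\frac1n\sum_{\norm{i-j}_\infty\ge p}B_{ij}^2\le\frac{C\log^22p}{p},
\end{equation}
where $C$ depends only on $d$, $b$, $\alpha$ and $K$. For the fields of bounded range in Section \ref{sec:example}, the second bound is uniform in $L$.

\section{Reducing the variance of the Hutchinson estimator: A separator approach} \label{sec:probing}

Because the area law bounds only a total, it allows the weight of $\mm{B}$ to sit on exactly those pairs that share a colour. Randomisation removes this possibility. Given a dissection whose parts have at most $N$ vertices, assign distinct colours from $\{1,\dots,N\}$ to the vertices of each part, uniformly at random and independently between parts. We call this the \emph{shuffled colouring}. The idea of cancelling the entries within blocks and randomising between them is due to \citet{Stein2013}, whose dependent designs do this with orthogonal sign vectors. The new content below is the bound on what remains.

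Let $\phi_G(N)$ be the least number of vertices whose removal from $G$ leaves only components with at most $N$ vertices.

\begin{theorem} \label{thm:probing}
Let $\mm{Q}$ be on $G$. The shuffled colouring of a dissection with parts of size at most $N$ satisfies
\begin{equation} \label{eq:shuffled}
\Var\widehat{T}(\mm{B})=\frac2N\sum_{i\not\sim j}B_{ij}^2\le\frac{2\Lambda(|S|)}{N}.
\end{equation}
It is never worse than $N$ uncoloured probes, and suitable dissections give the following bounds.
\begin{enumerate}
\item On any graph, $\Var\widehat{T}(\mm{B})\le2\phi_G(N)\log^2\kappa/N$.
\item If $\mm{Q}$ has range $b$ on a $d$-dimensional lattice, then $\Var\widehat{T}(\mm{B})\le4db\,nN^{-1-1/d}\log^2\kappa$.
\item If $G$ is planar, then $\Var\widehat{T}(\mm{B})\le CnN^{-3/2}\log^2\kappa$ for an absolute constant $C$.
\end{enumerate}
Under \eqref{eq:weyl}, the factor $\log^2\kappa$ in the last two bounds can be replaced by $C'\log^22N$, where $C'$ depends only on $d$, $b$, $\alpha$ and $K$.
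\end{theorem}

\begin{proof}
Two distinct vertices share a colour with probability $0$ if they are in the same part, and with probability $1/N$ otherwise. So \eqref{eq:shuffled} follows from \eqref{eq:variance} and Corollary \ref{cor:parts}. For the first bound, let $S$ attain $\phi_G(N)$, and take as parts the components of $G-S$ and the single vertices of $S$. For the second, use tiles of side $\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$. The third follows from the bound $\phi_G(N)=\mathcal{O}(n/\sqrt{N})$ for planar graphs \citep{Lipton1980}. The last claim is Proposition \ref{prop:weyl}.
\end{proof}

The planar bound extends to matrices that couple vertices up to a fixed distance $b$ apart in a planar graph of bounded degree, since $S$ can be replaced by its $b$-neighbourhood. This covers the finite element fields of \citet{Lindgren2011} on such triangulations.

Shuffling can also be combined with a distance colouring. On a lattice, give the tiles $2^d$ disjoint palettes of $p^d$ colours, according to the parities of their positions. Sites of the same colour are then more than $p$ apart, so any exponential decay is still exploited, and the variance is at most $2p^{-d}\Lambda(dbn/p)$.

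\subsection{Preconditioned determinants}

For an invertible $\mm{F}$, we have $\log\det\mm{Q}=\log\det\widetilde{\mm{Q}}+2\log|\det\mm{F}|$, where $\widetilde{\mm{Q}}=\mm{F}^{-1}\mm{Q}\mm{F}^{-T}$. The matrix $\widetilde{\mm{Q}}$ is usually dense, so decay bounds based on sparsity do not apply to it. Its off-diagonal ranks, however, are still small.

\begin{proposition} \label{prop:precond}
Suppose that $\mm{Q}$, and one of $\mm{F}$ and $\mm{F}^{-1}$, are on $G$, and that $\widetilde{\mm{Q}}$ has condition number $\rho$. Then every dissection of $G$ satisfies $\sum_{i\not\sim j}(\log\widetilde{\mm{Q}})_{ij}^2\le3|S|\log^2\rho$. If its parts have size at most $N$, the shuffled colouring has $\Var\widehat{T}(\log\widetilde{\mm{Q}})\le6|S|\log^2\rho/N$.
\end{proposition}

\begin{proof}
If $A$ is a union of parts, Lemma \ref{lem:rank} in Appendix \ref{app:area} gives $\rank\widetilde{\mm{Q}}_{A,A^c}\le3|S|$. Apply \eqref{eq:area} and \eqref{eq:randomcut}.
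\end{proof}

On a lattice, therefore, every preconditioner with bounded $\rho$ and a factor or inverse factor of bounded range has mean square decay as in \eqref{eq:decay}, uniformly in the mesh. For such preconditioners, no separate design effort is needed to obtain decay.

\section{Computing the acceptance ratio} \label{sec:ratio}

The variance in Theorem \ref{thm:probing} is proportional to $n$, and Section \ref{sec:optimal} shows that this cannot be avoided by linear estimators. An MCMC update of the parameters, however, needs only the difference $\log\det\mm{Q}'-\log\det\mm{Q}$ between a proposal and the current state. If the same colours and signs are used for both matrices, this difference is estimated by $\widehat{T}(\log\mm{Q}'-\log\mm{Q})$. Bounding the two terms separately would waste the cancellation, so we need an area law for the increment.

\begin{theorem} \label{thm:ratio}
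Let $\mm{Q}$ and $\mm{Q}'$ be on $G$, with $e^{-\tau}\mm{Q}\preceq\mm{Q}'\preceq e^{\tau}\mm{Q}$ for some $\tau\le1$, and let $\mm{Q}$ satisfy \eqref{eq:weyl}. Take a dissection with parts of size at most $N$ and $|S|\le r$, where $0<r\le n$. Then the shuffled colouring satisfies
\[
\Var\widehat{T}(\log\mm{Q}'-\log\mm{Q})\le\frac1N\min\left\{2\delta^2,\;\frac{C\tau^2r}{\alpha}\log\frac{eKn}{r}\right\},
\]
where $C$ is an absolute constant and $\delta=\norm{\log(\mm{Q}^{-1/2}\mm{Q}'\mm{Q}^{-1/2})}_F$. In particular, if both matrices have range $b$ on a $d$-dimensional lattice and $\tau=t/\sqrt{n}$, then
\begin{equation} \label{eq:dimfree}
\Var\widehat{T}(\log\mm{Q}'-\log\mm{Q})\le C't^2N^{-1-1/d}\log2N,
\end{equation}
where $C'$ depends only on $d$, $b$, $\alpha$ and $K$.
\end{theorem}

The proof is in Appendix \ref{app:ratio}. The first term in the minimum comes from the known inequality $\norm{\log\mm{Q}'-\log\mm{Q}}_F\le\delta$ \citep[Theorem 6.1.4]{Bhatia2007}, and it holds without colouring. The second term is the gain from colouring.

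Steps of relative size $n^{-1/2}$ are the natural ones for a parameter about which the data carry information of order $n$. For these steps, \eqref{eq:dimfree} involves neither $n$ nor $\kappa$, so in the running example the same number of probes gives the same guarantee on every mesh. The noise in the log-acceptance ratio is what governs how long an inexact chain stays coupled to the exact one \citep{Nicholls2012}. We do not analyse the resulting chain here.

\section{Can probing do better? Separators and minimax variance} \label{sec:optimal}

We call an estimator \emph{linear with $N$ products} if it has the form $\sum_{k=1}^N\mm{u}_k^T\mm{B}\mm{v}_k$, where the vectors may have any joint distribution that does not depend on $\mm{Q}$. The distribution may depend on $G$, $N$ and $\kappa$, and the estimator may be biased. This class contains the Hutchinson estimator, all colourings chosen from the graph, hierarchical probing and the designs of \citet{Stein2013}. Let $R(G,N,\kappa)$ be the infimum, over this class, of the worst-case mean squared error over all $\mm{Q}$ on $G$ with condition number at most $\kappa$.

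\subsection{Lattices}

\begin{theorem} \label{thm:lattice}
For each $d\ge1$ there are constants $c_d,C_d>0$ with the following property. If $G$ is the nearest-neighbour lattice with $n=L^d$ sites, $N\le n/16$ and $\kappa\ge C_dN^{6/d}$, then
\[
c_d\,\frac{n\log^2\kappa}{N^{1+1/d}}\le R(G,N,\kappa)\le4d\,\frac{n\log^2\kappa}{N^{1+1/d}} .
\]
\end{theorem}

The shuffled colouring is therefore optimal up to a constant, in $n$, $N$ and $\kappa$ simultaneously. Taking $d=2$ shows that the planar bound in Theorem \ref{thm:probing} is also sharp. Some lower bound on $\kappa$ is needed, because exponential decay takes over when $\kappa$ is fixed and $N$ grows. The hard matrices, constructed in Appendix \ref{app:lower}, consist of many disjoint paths, each of which ties its two ends together. The same matrices show that the randomisation matters.

\begin{proposition} \label{prop:periodic}
Colour the sites of the nearest-neighbour lattice by their coordinates modulo $p$, so that $N=p^d$. If $p<L$ and $\kappa\ge1728p^6$, the worst-case variance over all $\mm{Q}$ on the lattice with condition number at most $\kappa$ lies between $\frac1{36}nN^{-1/d}\log^2\kappa$ and $2d\,nN^{-1/d}\log^2\kappa$.
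\end{proposition}

For $d\ge2$ and large $p$, this exceeds the worst-case variance of $N$ uncoloured probes.

\subsection{General graphs}

The upper bound $2\phi_G(N)\log^2\kappa/N$ holds on every graph. It has a converse on every graph as well, provided that each vertex carries a small vector of variables. Let $G^{(q)}$ be the graph with $q$ variables at each vertex of $G$, in which two variables are adjacent if they belong to the same vertex or to adjacent vertices.

\begin{theorem} \label{thm:general}
There is an absolute constant $c>0$ with the following property. Let $G$ be any graph with $n\ge2$ vertices, let $q=2+\lceil\log_4n\rceil$, and suppose that $N\ge q$ and $\kappa\ge1728n^6$. Then
\[
\frac{c}{\log n}\,\frac{\phi_G(16N)\log^2\kappa}{N}\le R(G^{(q)},N,\kappa)\le2q\,\frac{\phi_G(\lfloor N/q\rfloor)\log^2\kappa}{N}.
\]
\end{theorem}

For these fields, designing a worst-case optimal linear estimator is, up to logarithmic factors, the same problem as breaking the graph into small pieces. For example, a bounded degree expander has $\phi_G(16N)\ge c'n$ whenever $N\le n/32$. On such a graph, no linear estimator improves on the worst-case variance of uncoloured probes by more than a factor $\mathcal{O}(\log^2n)$.

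\subsection{Beyond linear estimators}

So far we have used only the Frobenius norm form of the area law. The full statement \eqref{eq:major} also shows that $\log\mm{Q}$ is close to a hierarchical matrix, which can be learned from products and used as a control variate.

\begin{theorem} \label{thm:hodlr}
Let $d\ge2$, let $L$ be a power of two and let $\mm{Q}$ have range $b$ on $\{1,\dots,L\}^d$. For each $k\ge1$ there is an estimator of $\log\det\mm{Q}$ that uses $\mathcal{O}(k\log^4n)$ adaptively chosen products with $\log\mm{Q}$ and, with probability at least $4/5$, has squared error at most
\[
C\,n\,k^{-1-1/(d-1)}\log(2k)\log^2\kappa,
\]
where $C$ depends only on $d$ and $b$.
\end{theorem}

The proof, in Appendix \ref{app:hodlr}, relies on the approximation algorithm of \citet{Chen2025}. To compare the rates, suppose that we want an error of $\varepsilon\sqrt{n}\log\kappa$ on a two-dimensional lattice. In the worst case, the uncoloured estimator needs of order $\varepsilon^{-2}$ products. The best linear estimator needs of order $\varepsilon^{-4/3}$ in the regime of Theorem \ref{thm:lattice}. Theorem \ref{thm:hodlr} needs $\varepsilon^{-1}$ up to logarithmic factors, although its guarantee is in probability rather than in mean square.

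\section{Conclusion} \label{sec:conclusion}

Probing works on ill-conditioned GMRFs because their graphs have small separators. The area law makes this precise with the best possible constant. Under \eqref{eq:weyl}, it gives mesh-independent decay and mesh-independent control of determinant ratios, without a preconditioner. The practical change that it suggests is small: the colours should be permuted independently within each tile.

Several questions remain. Our lower bounds concern non-adaptive linear estimators, and we do not know whether the exponent in Theorem \ref{thm:hodlr} is optimal. Theorem \ref{thm:general} uses several variables per vertex so that paths can cross, and we have not proved it for scalar fields on arbitrary graphs. The bounds are also worst-case statements, and individual smooth fields may behave much better. Finally, the products with $\log\mm{Q}$ must still be computed, and making each of them cheap on a fine mesh remains a task for preconditioning.

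\begin{thebibliography}{99}\small

\bibitem[Aune et~al.(2014)]{Aune2014}
E.~Aune, D.~P. Simpson and J.~Eidsvik. Parameter estimation in high dimensional Gaussian distributions. \emph{Statistics and Computing}, 24:247--263, 2014.

\bibitem[Bai et~al.(1996)]{Bai1996}
Z.~Bai, M.~Fahey and G.~Golub. Some large-scale matrix computation problems. \emph{J. Comput. Appl. Math.}, 74:71--89, 1996.

\bibitem[Benzi and Razouk(2007)]{Benzi2007}
M.~Benzi and N.~Razouk. Decay bounds and $O(n)$ algorithms for approximating functions of sparse matrices. \emph{Electron. Trans. Numer. Anal.}, 28:16--39, 2007.

\bibitem[Bhatia(1997)]{Bhatia1997}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Bhatia(2007)]{Bhatia2007}
R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem[Calinescu et~al.(2005)]{Calinescu2005}
G.~Calinescu, H.~Karloff and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34:358--372, 2005.

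\bibitem[Chen et~al.(2025)]{Chen2025}
T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco and D.~Persson. Near-optimal hierarchical matrix approximation from matrix-vector products. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2025.

\bibitem[Cortinovis and Toni(2026)]{Cortinovis2026}
A.~Cortinovis and D.~Toni. Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778, 2026.

\bibitem[Frommer et~al.(2021)]{Frommer2021}
A.~Frommer, C.~Schimmel and M.~Schweitzer. Analysis of probing techniques for sparse approximation and trace estimation of decaying matrix functions. \emph{SIAM J. Matrix Anal. Appl.}, 42:1290--1318, 2021.

\bibitem[Frommer et~al.(2025)]{Frommer2025}
A.~Frommer, M.~Rinelli and M.~Schweitzer. Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices. \emph{Math. Comp.}, 94, 2025.

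\bibitem[Garg et~al.(1996)]{Garg1996}
N.~Garg, V.~V. Vazirani and M.~Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. \emph{SIAM J. Comput.}, 25:235--251, 1996.

\bibitem[Gustafson(1984)]{Gustafson1984}
W.~H. Gustafson. A note on matrix inversion. \emph{Linear Algebra Appl.}, 57:71--73, 1984.

\bibitem[Hutchinson(1990)]{Hutchinson1990}
M.~F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 19:433--450, 1990.

\bibitem[Lindgren et~al.(2011)]{Lindgren2011}
F.~Lindgren, H.~Rue and J.~Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B}, 73:423--498, 2011.

\bibitem[Lipton and Tarjan(1980)]{Lipton1980}
R.~J. Lipton and R.~E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.}, 9:615--627, 1980.

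\bibitem[Massei and Robol(2017)]{Massei2017}
S.~Massei and L.~Robol. Decay bounds for the numerical quasiseparable preservation in matrix functions. \emph{Linear Algebra Appl.}, 516:212--242, 2017.

\bibitem[Meyer et~al.(2021)]{Meyer2021}
R.~A. Meyer, C.~Musco, C.~Musco and D.~P. Woodruff. Hutch++: Optimal stochastic trace estimation. In \emph{Symposium on Simplicity in Algorithms}, 2021.

\bibitem[Nicholls et~al.(2012)]{Nicholls2012}
G.~K. Nicholls, C.~Fox and A.~M. Watt. Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857, 2012.

\bibitem[Papace et~al.(2026)]{Papace2026}
M.~Papace, A.~Frommer, J.~Jimenez-Merchan, B.~Lang, G.~Ramirez-Hidalgo and C.~Schneider. Probing and graph coloring techniques for trace estimation in Lattice QCD. arXiv:2606.00394, 2026.

\bibitem[Raghavan and Thompson(1987)]{Raghavan1987}
P.~Raghavan and C.~D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7:365--374, 1987.

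\bibitem[Simpson et~al.(2013)]{Simpson2013}
D.~P. Simpson, I.~W. Turner, C.~M. Strickland and A.~N. Pettitt. Scalable iterative methods for sampling from massive Gaussian random vectors. arXiv:1312.1476, 2013.

\bibitem[Stathopoulos et~al.(2013)]{Stathopoulos2013}
A.~Stathopoulos, J.~Laeuchli and K.~Orginos. Hierarchical probing for estimating the trace of the matrix inverse on toroidal lattices. \emph{SIAM J. Sci. Comput.}, 35:S299--S322, 2013.

\bibitem[Stein et~al.(2013)]{Stein2013}
M.~L. Stein, J.~Chen and M.~Anitescu. Stochastic approximation of score functions for Gaussian processes. \emph{Ann. Appl. Stat.}, 7:1162--1191, 2013.

\bibitem[Tang and Saad(2012)]{Tang2012}
J.~M. Tang and Y.~Saad. A probing method for computing the diagonal of a matrix inverse. \emph{Numer. Linear Algebra Appl.}, 19:485--501, 2012.

\bibitem[Welch(1974)]{Welch1974}
L.~R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory}, 20:397--399, 1974.

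\bibitem[Wolf et~al.(2008)]{Wolf2008}
M.~M. Wolf, F.~Verstraete, M.~B. Hastings and J.~I. Cirac. Area laws in quantum systems: mutual information and correlations. \emph{Phys. Rev. Lett.}, 100:070502, 2008.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:area}} \label{app:area}

\begin{lemma} \label{lem:rank}
For square matrices, $\rank(\mm{XY})_{A,A^c}\le\rank\mm{X}_{A,A^c}+\rank\mm{Y}_{A,A^c}$. If $\mm{X}$ is invertible, then $\rank(\mm{X}^{-1})_{A,A^c}=\rank\mm{X}_{A,A^c}$.
\end{lemma}

\begin{proof}
The first claim follows from $(\mm{XY})_{A,A^c}=\mm{X}_{A,A}\mm{Y}_{A,A^c}+\mm{X}_{A,A^c}\mm{Y}_{A^c,A^c}$. For the second, let $V$ be the space of vectors supported on $A^c$. The kernels of the two blocks are $V\cap\mm{X}V$ and $V\cap\mm{X}^{-1}V$, which have the same dimension.
\end{proof}

For a matrix $\mm{Y}$, let $\norm{\mm{Y}}_{(m)}$ be the sum of its $m$ largest singular values. This is a norm. Let $\mm{C}$ be symmetric with eigenvalues $\mu_1\ge\dots\ge\mu_n$, and suppose that $\rank\mm{C}_{A,A^c}\le r$. We claim that
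\begin{equation} \label{eq:kyfan}
\norm{\mm{C}_{A,A^c}}_{(m)}\le\frac12\sum_{k\le\min(m,r,n/2)}(\mu_k-\mu_{n+1-k}).
\end{equation}
Let $m'=\min(m,\rank\mm{C}_{A,A^c})$, so that $m'\le\min(m,r,n/2)$. Let $\mm{J}$ be diagonal, with entries $1$ on $A$ and $-1$ on $A^c$. The non-zero eigenvalues of $\mm{C}-\mm{JCJ}$ are plus and minus twice the non-zero singular values of $\mm{C}_{A,A^c}$. Its $m'$ largest eigenvalues therefore sum to $2\norm{\mm{C}_{A,A^c}}_{(m)}$. The sum of the $m'$ largest eigenvalues is subadditive \citep[Chapter III]{Bhatia1997}, and $-\mm{JCJ}$ has eigenvalues $-\mu_k$. Hence $2\norm{\mm{C}_{A,A^c}}_{(m)}\le\sum_{k\le m'}(\mu_k-\mu_{n+1-k})$. The further terms in \eqref{eq:kyfan} are non-negative, which proves the claim.

By L\"owner's theorem \citep[Chapter V]{Bhatia1997},
\[
f(x)=a_0+a_1x+\int_{[0,\infty)}\left(\frac{s}{1+s^2}-\frac1{x+s}\right)d\nu(s),
\]
where $a_1\ge0$ and $\nu$ is a positive measure. For the logarithm, $a_0=a_1=0$ and $\nu$ is Lebesgue measure. By Lemma \ref{lem:rank}, the $(A,A^c)$ block of $-(\mm{Q}+s\mm{I})^{-1}$ has rank at most $r$. The eigenvalues of this matrix, in decreasing order, are $-1/(\lambda_k+s)$. Multiples of the identity do not contribute to an off-diagonal block, so the triangle inequality and \eqref{eq:kyfan} give
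\[
\norm{f(\mm{Q})_{A,A^c}}_{(m)}\le\frac12\sum_{k\le\min(m,r,n/2)}\left[a_1(\lambda_k-\lambda_{n+1-k})+\int\left(\frac1{\lambda_{n+1-k}+s}-\frac1{\lambda_k+s}\right)d\nu(s)\right].
\]
The bracket equals $f(\lambda_k)-f(\lambda_{n+1-k})$, which proves \eqref{eq:major}. Thus the singular values are weakly majorised by the decreasing sequence formed from half of these differences, padded with zeros. Summing an increasing convex function preserves this order \citep[Chapter II]{Bhatia1997}, and squaring gives \eqref{eq:area}.

Now let $r$ be the size of a largest matching across the cut. A non-zero minor of $\mm{Q}_{A,A^c}$ yields a matching of the same size, so the rank is at most $r$. To attain equality, place on the $k$th matched pair the $2\times2$ block with eigenvalues $\lambda_k$ and $\lambda_{n+1-k}$ and eigenvectors $(1,\pm1)$. Put the remaining eigenvalues on the diagonal. The singular values of $f(\mm{Q})_{A,A^c}$ are then $\frac12(f(\lambda_k)-f(\lambda_{n+1-k}))$ for $k\le r$, and zero otherwise. \qed

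\section{Proof of Theorem \ref{thm:ratio}} \label{app:ratio}

Put $\mm{X}=\log\mm{Q}'-\log\mm{Q}$. The variance is $2N^{-1}\sum_{i\not\sim j}X_{ij}^2$, and $\norm{\mm{X}}_F\le\delta$ gives the first bound. For the second, \eqref{eq:randomcut} shows that it is enough to prove
\begin{equation} \label{eq:increment}
\norm{\mm{X}_{A,A^c}}_F\le17\tau\sqrt{r\alpha^{-1}\log(eKn/r)}
\end{equation}
whenever $A$ is a union of parts.

Rescale both matrices so that $\lambda_*=1$. Let $\mm{E}=\mm{Q}'-\mm{Q}$ and $\mm{Q}_\theta=\mm{Q}+\theta\mm{E}$ for $0\le\theta\le1$. Then $e^{-\tau}\mm{Q}\preceq\mm{Q}_\theta\preceq e^\tau\mm{Q}$. It follows that $\tr\mm{Q}_\theta^{\pm\alpha}\le eKn$, and that $\mm{H}=\mm{Q}_\theta^{-1/2}\mm{E}\mm{Q}_\theta^{-1/2}$ has $\norm{\mm{H}}\le e^\tau(e^\tau-1)\le5\tau$. With $\mm{G}_s=\mm{Q}_\theta^{1/2}(\mm{Q}_\theta+s\mm{I})^{-1}$,
\[
\frac{d}{d\theta}\log\mm{Q}_\theta=\int_0^\infty(\mm{Q}_\theta+s\mm{I})^{-1}\mm{E}(\mm{Q}_\theta+s\mm{I})^{-1}\,ds=\int_0^\infty\mm{G}_s\mm{H}\mm{G}_s\,ds .
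\]
For an interval $U$, let $\mm{Y}_U=\int_U\mm{G}_s\mm{H}\mm{G}_s\,ds$ and $\mm{\Gamma}_U=\int_U\mm{G}_s^2\,ds$. We have $-5\tau\mm{\Gamma}_U\preceq\mm{Y}_U\preceq5\tau\mm{\Gamma}_U$ and $\mm{\Gamma}_U\preceq\mm{\Gamma}_{(0,\infty)}=\mm{I}$. Hence $\norm{\mm{Y}_U}\le5\tau$. Comparing diagonal entries in an eigenbasis of $\mm{Y}_U$ also gives $\norm{\mm{Y}_U}_F\le5\tau\norm{\mm{\Gamma}_U}_F$.

Define $\eta<1$ by $\eta^\alpha=r/(eKn)$, and split the integral at $\eta$ and $1/\eta$.

\emph{The outer intervals.} If $\lambda$ runs over the eigenvalues of $\mm{Q}_\theta$, those of $\mm{\Gamma}_{(0,\eta)}$ are $\eta/(\lambda+\eta)\le\min(1,\eta/\lambda)$. Thus $\norm{\mm{\Gamma}_{(0,\eta)}}_F^2\le\eta^\alpha\tr\mm{Q}_\theta^{-\alpha}\le r$. Similarly, the eigenvalues of $\mm{\Gamma}_{(1/\eta,\infty)}$ are at most $\min(1,\eta\lambda)$, so its squared Frobenius norm is at most $r$. Each outer interval contributes at most $5\tau\sqrt{r}$ in Frobenius norm.

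\emph{The middle interval.} The $(A,A^c)$ blocks of $\mm{E}$ and $\mm{Q}_\theta+s\mm{I}$ have rank at most $r$. By Lemma \ref{lem:rank}, the same block of the integrand has rank at most $3r$. Its norm is at most $5\tau\norm{\mm{G}_s}^2\le5\tau/(4s)$. The singular values of $(\mm{Y}_{(\eta,1/\eta)})_{A,A^c}$ therefore sum to at most $5\tau\cdot\frac32r\log(1/\eta)$, and each is at most $5\tau$. This block has Frobenius norm at most $5\tau(\frac32r\log(1/\eta))^{1/2}$.

Since $\log(1/\eta)=\alpha^{-1}\log(eKn/r)\ge1$, adding the three contributions and integrating over $\theta$ proves \eqref{eq:increment}. For \eqref{eq:dimfree}, use tiles of side $p=\lfloor N^{1/d}\rfloor$ and $r=\min(n,dbn/p)$. \qed

\section{Proofs of the lower bounds} \label{app:lower}

Fix a linear estimator with $N$ products. As $\mm{B}$ is symmetric, the estimator equals $\tr(\mm{WB})$ for a random symmetric $\mm{W}$ of rank at most $2N$. Put
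\[
e_i=\E(W_{ii}-1)^2,\qquad w_{ij}=\E W_{ij}^2\quad(i\ne j).
\]
For a path $P$ with distinct ends $i$ and $j$, let $w(P)=w_{ij}$. Let $\mathcal{R}$ be the worst-case mean squared error of the estimator on the graph under consideration. The first lemma is a version of the bound of \citet{Welch1974}.

\begin{lemma} \label{lem:welch}
If $U$ is a set of $m\ge16N$ indices, then
\[
\sum_{i\ne j\in U}w_{ij}+\frac mN\sum_{i\in U}e_i\ge\frac{m^2}{8N}.
\]
\end{lemma}

\begin{proof}
Let $D=\sum_{i\in U}(W_{ii}-1)^2$. The inequality $(m+y)^2\ge m^2/2-y^2$ and Cauchy--Schwarz give $(\tr\mm{W}_{U,U})^2\ge m^2/2-mD$. The rank bound gives $\norm{\mm{W}_{U,U}}_F^2\ge(\tr\mm{W}_{U,U})^2/(2N)$. Also $\sum_{i\in U}W_{ii}^2\le2m+2D$. Therefore
\[
\sum_{i\ne j\in U}W_{ij}^2\ge\frac{m^2}{4N}-2m-\left(\frac m{2N}+2\right)D\ge\frac{m^2}{8N}-\frac mND .
\]
Now take expectations.
\end{proof}

\begin{lemma} \label{lem:test}
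We have $\mathcal{R}\ge\frac14\log^2\kappa\sum_ie_i$. If $\mathcal{P}$ is a family of vertex-disjoint paths, each with between $1$ and $\ell_0$ edges, and $\kappa\ge1728\ell_0^6$, then $\mathcal{R}\ge\frac19\log^2\kappa\sum_{P\in\mathcal{P}}w(P)$.
\end{lemma}

\begin{proof}
For the first claim, average the squared error over diagonal matrices with independent entries $\kappa^{\pm1/2}$, each sign having probability $1/2$.

For the second, consider one path, with vertices $0,\dots,\ell$. Let $\psi_0=\psi_\ell=1$ and $\psi_j=\ell^{-1/2}$ otherwise, so that $\norm{\mm{\psi}}^2\le3$. Define the tridiagonal matrix $\mm{M}$ by
\[
\mm{x}^T\mm{M}\mm{x}=\frac1{4\ell}\sum_{j=1}^\ell(y_j-y_{j-1})^2,\qquad y_j=x_j/\psi_j .
\]
Then $\mm{0}\preceq\mm{M}\preceq\mm{I}$ and $\mm{M\psi}=\mm{0}$. If $\mm{x}$ is orthogonal to $\mm{\psi}$, then
\[
\norm{\mm{x}}^2\le\norm{\mm{x}-y_0\mm{\psi}}^2=\sum_j\psi_j^2(y_j-y_0)^2\le3\ell\sum_j(y_j-y_{j-1})^2=12\ell^2\,\mm{x}^T\mm{M}\mm{x}.
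\]
On this path, take $\mm{Q}=\kappa^{-1}\mm{I}+(1-\kappa^{-1})\mm{M}$, whose spectrum lies in $[\kappa^{-1},1]$. Then
\[
-\log\mm{Q}=\log\kappa\,\frac{\mm{\psi}\mm{\psi}^T}{\norm{\mm{\psi}}^2}+\mm{Z},\qquad\mm{0}\preceq\mm{Z}\preceq\log(12\ell^2)\mm{I}.
\]
The off-diagonal entries of $\mm{Z}$ are at most $\frac12\log(12\ell^2)$ in absolute value. Since $\kappa\ge(12\ell^2)^3$,
\begin{equation} \label{eq:ends}
|B_{0\ell}|\ge\tfrac13\log\kappa-\tfrac12\log(12\ell^2)\ge\tfrac16\log\kappa .
\end{equation}

Let $\mm{Q}$ be the direct sum of these blocks over $\mathcal{P}$, with the identity on the other vertices. Conjugating $\mm{Q}$ by a diagonal matrix of independent random signs preserves its graph and its spectrum, and conjugates $\mm{B}$ in the same way. Averaged over the signs, the mean squared error is at least $2\sum_{i\ne j}w_{ij}B_{ij}^2$. Each path supplies two ordered pairs of ends, so \eqref{eq:ends} finishes the proof.
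\end{proof}

\subsection*{Proof of Theorem \ref{thm:lattice}}

The upper bound is in Theorem \ref{thm:probing}. In the rest of this proof, $c$ and $C$ denote positive constants that depend only on $d$. Let $p=\lceil(16N)^{1/d}\rceil\le L$. The lattice contains at least $n/(2p)^d$ disjoint cubes of side $p$. Summing Lemma \ref{lem:welch} over them gives
\[
\sum_{0<\norm{i-j}_\infty<p}w_{ij}+C\sum_ie_i\ge cn .
\]
If the second term is at least $cn/2$, the first part of Lemma \ref{lem:test} gives more than we need. Otherwise there is a displacement $z\ne0$ with $\norm{z}_\infty<p$ and $\sum_iw_{i,i+z}\ge cn/(2(2p)^d)$. Here the sum is over those $i$ for which both $i$ and $i+z$ are sites.

Let $\ell=\norm{z}_1<dp$, and choose $\varsigma\in\{\pm1\}^d$ with $\varsigma^Tz=\ell$. Fix a shortest lattice path $\gamma_0=0,\gamma_1,\dots,\gamma_\ell=z$, and note that $\varsigma^T\gamma_t=t$. Its translate from $i$ to $i+z$ stays inside the lattice. Sort the starting points $i$ by the residue of $\varsigma^Ti$ modulo $\ell+1$. If $i$ and $i'$ are in the same class and $i+\gamma_t=i'+\gamma_{t'}$, then $t\equiv t'$ modulo $\ell+1$. This forces $t=t'$ and $i=i'$. The translates in each class are therefore disjoint, and one class has total weight at least
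\[
\frac{cn}{2(2p)^d\,dp}\ge\frac{c'n}{N^{1+1/d}},
\]
where $c'>0$ depends only on $d$. For a suitable $C_d$ we have $\kappa\ge1728\ell^6$, and Lemma \ref{lem:test} applies. \qed

\subsection*{Proof of Proposition \ref{prop:periodic}}

Distinct sites of the same colour are at least $p$ apart, so \eqref{eq:variance} and \eqref{eq:decay} give the upper bound. The lattice contains at least $L^{d-1}\lfloor L/(p+1)\rfloor\ge n/(4p)$ disjoint straight paths with $p$ edges. The two ends of each have the same colour. For the matrix built on these paths in Lemma \ref{lem:test}, \eqref{eq:variance} and \eqref{eq:ends} give a variance of at least $n\log^2\kappa/(36p)$. \qed

\subsection*{Proof of Theorem \ref{thm:general}}

Removing all of the variables at $\phi_G(\lfloor N/q\rfloor)$ suitable vertices leaves components of $G^{(q)}$ with at most $N$ variables. Theorem \ref{thm:probing} then gives the upper bound.

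For the lower bound, we use the duality between multicommodity flows and multicuts \citep{Garg1996}. Define $e_i$ and $w_{ij}$ using the first variable at each vertex of $G$. Regard a single vertex $i$ as a path $P$ with $w(P)=e_i$. Any one path of $G$ lifts to the first variables, so by Lemma \ref{lem:test} we may assume that every $w(P)$ is finite. Linear programming duality gives
\[
X:=\max\Big\{\sum_Pg_Pw(P):\;g\ge0,\;\sum_{P\ni v}g_P\le1\ \text{for all }v\Big\}
=\min\Big\{\sum_vx_v:\;x\ge0,\;\sum_{v\in P}x_v\ge w(P)\ \text{for all }P\Big\}.
\]
Let $g$ and $x$ be optimal.

\emph{Step 1: $X$ is large.} We build a separator from $x$ using the random partition of \citet{Calinescu2005}. Let $\operatorname{dist}(u,v)$ be the least total $x$-weight of a path from $u$ to $v$, including both ends, and let $D=1/(32N)$. Draw a radius $\xi$ uniformly from $[D/4,D/2]$ and, independently, a uniformly random order of the vertices. Say that $u$ \emph{touches} $v$ if $\operatorname{dist}(u,v)-x_v\le\xi$. Every vertex touches itself. If $u$ is the first vertex in the order that touches $v$, assign $v$ to $u$ when $\operatorname{dist}(u,v)\le\xi$, and put $v$ into $S$ otherwise.

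Fix $v$, and list the vertices by their distance from $v$. For the $j$th of them to put $v$ into $S$, the radius must lie in an interval of length $x_v$. That vertex must also precede the $j-1$ vertices listed before it, since they touch $v$ as well. Hence $\Pr(v\in S)\le(4x_v/D)\sum_{j\le n}1/j$, and some outcome has
\[
|S|\le128N(1+\log n)X .
\]

If $v$ is assigned to $u$, then $u$ touches every neighbour of $v$. Two adjacent vertices outside $S$ are therefore assigned to the same vertex, and so is each whole component of $G-S$. Any two vertices $i,j$ of a component are joined in $G$ by a path of $x$-weight at most $2\xi\le D$. Feasibility of $x$ gives $w_{ij}\le D$ and $e_i\le D$ throughout the component. If it had $m\ge16N$ vertices, the left side in Lemma \ref{lem:welch} would be at most $2m^2D=m^2/(16N)$, which is a contradiction. Thus $|S|\ge\phi_G(16N)$, and
\begin{equation} \label{eq:Xlarge}
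X\ge\frac{\phi_G(16N)}{128N(1+\log n)}.
\end{equation}

\emph{Step 2: Rounding.} The single-vertex paths contribute at most $\sum_ie_i$ to $X$. If they contribute at least $X/2$, Lemma \ref{lem:test} gives $\mathcal{R}\ge X\log^2\kappa/8$. Otherwise we round $g$ at random \citep{Raghavan1987}. Select each path with at least one edge independently, with probability $g_P/4$. Discard a selected path if another selected path meets one of its ends, or if one of its vertices lies on $q-1$ or more other selected paths.

The expected number of selected paths through any vertex is at most $1/4$. Given that $P$ is selected, the first event therefore has probability at most $1/2$. A union bound shows that the second has probability at most $n4^{-(q-1)}\le1/4$. Hence the retained paths have expected total weight at least $X/32$, and we fix an outcome that achieves this.

The retained paths have distinct ends, and at most $q-1$ of them pass through any vertex. Lift them to $G^{(q)}$ by using the first variable at each end and distinct variables among the other $q-1$ at the interior vertices. The lifted paths are disjoint, have the same weights and have fewer than $n$ edges. Lemma \ref{lem:test} gives $\mathcal{R}\ge X\log^2\kappa/288$. In both cases, \eqref{eq:Xlarge} completes the proof. \qed

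\section{Proof of Theorem \ref{thm:hodlr}} \label{app:hodlr}

A matrix whose order is a power of two is called HODLR$(k)$ if its order is at most $k$, or if, when it is split into four equal blocks, the off-diagonal blocks have rank at most $k$ and the diagonal blocks are HODLR$(k)$. We use the following consequence of the main theorem of \citet{Chen2025}. For any symmetric $n\times n$ matrix $\mm{B}$, a randomised algorithm using $\mathcal{O}(k\log^4n)$ products with $\mm{B}$ returns an HODLR$(k)$ matrix $\widetilde{\mm{B}}$ such that, with probability at least $9/10$, $\norm{\mm{B}-\widetilde{\mm{B}}}_F$ is at most an absolute constant times the Frobenius distance from $\mm{B}$ to the HODLR$(k)$ matrices.

Order the sites by repeatedly halving the lattice, cycling through the coordinate directions. At depth $i$ there are $2^i=n/t_i^d$ boxes, whose sides are within a factor of two of $t_i=(n2^{-i})^{1/d}$. For such a box $U$, we have $\rank\mm{Q}_{U,U^c}\le r_i:=Ct_i^{d-1}$. By \eqref{eq:major}, the singular values of $\mm{B}_{U,U^c}$ are at most $\frac12\log\kappa$ and sum to at most $\frac12r_i\log\kappa$. The same is true of its submatrix between $U$ and the sibling of $U$. In that submatrix, every singular value after the $k$th is at most $\frac12\min(1,r_i/k)\log\kappa$. Truncating it to rank $k$ therefore incurs a squared error of at most $\frac14r_i\min(1,r_i/k)\log^2\kappa$.

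Summing over all of the boxes, the squared distance from $\mm{B}$ to the HODLR$(k)$ matrices is at most
\[
Cn\log^2\kappa\sum_i\min\left(\frac1{t_i},\frac{t_i^{d-2}}{k}\right)\le C'n\log^2\kappa\,\frac{\log2k}{k^{1/(d-1)}} .
\]
Indeed, the terms with $t_i>k^{1/(d-1)}$ are bounded by a geometric series, and each of the remaining $\mathcal{O}(\log2k)$ terms is at most $k^{-1/(d-1)}$.

The estimator is $\tr\widetilde{\mm{B}}$ plus the average of $k$ fresh uncoloured probes of $\mm{B}-\widetilde{\mm{B}}$. Given $\widetilde{\mm{B}}$, it is unbiased and has variance at most $2\norm{\mm{B}-\widetilde{\mm{B}}}_F^2/k$. By Chebyshev's inequality, its squared error is at most $20\norm{\mm{B}-\widetilde{\mm{B}}}_F^2/k$ with probability at least $9/10$. A union bound over the two failure events proves the theorem. \qed

\end{document}
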